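# A Cube-Root Barrier for 1-Norm Maximization and for Linear Programs with Inexact Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assume that the clique problem has no randomized fixed-parameter algorithm. We prove that the maximum of $|x_1|+\dots+|x_k|$ subject to $Ax\le b$ cannot then be approximated in polynomial time within the factor $k^{1/3}/\log k$. The same holds for the largest optimal value of a linear program with $k$ inexact right-hand sides. The exponent $1/3$ is sharp for a class containing our hard instances. If the nonzero numbers among $x_1,\dots,x_k$ have equal moduli at some optimal solution, then the factor $O((k\log m)^{1/3})$ is attainable in polynomial time, where $m$ is the number of inequalities.

**Key words.** Norm maximization, linear inequalities, linear programming, inexact data, approximation, parameterized complexity

## 1 Introduction

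Rohn [12, Corollaries 4 and 12] proved NP-hardness of two problems: maximizing $c^T|x|$ subject to $Ax\le b$, and computing, within accuracy $\frac12$, the largest optimal value of a linear program with interval right-hand side. On his instances the value is known in advance within a factor of 2. We ask how large a relative error is unavoidable.

By an *instance* we mean a solvable rational system $Ax\le b$, $A\in R^{m\times n}$, together with a number $k$, $1\le k\le n$, such that

$$F=\max\{\|Jx\|_1;\ Ax\le b\},\qquad Jx=(x_1,\dots,x_k)^T,$$

is finite. The instance is *flat* if, for some optimal $x$, all nonzero entries of $Jx$ have the same modulus. A number $\varphi$ *approximates $F$ within the factor $\rho$* if $F/\rho\le\varphi\le F$. We write $\log$ for the binary logarithm and $e$ for the vector of ones.

Our lower bounds use the randomized form of the conjecture FPT $\ne$ W[1]. It follows from the randomized exponential time hypothesis [6].

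**(H)** *No bounded-error randomized algorithm decides whether a graph with $N$ vertices has a clique of size $h$ in time $g(h)N^{O(1)}$, where $g$ is a computable function.*

The main result is Theorem 1. Under (H), it rules out the factor $k^{1/3}/\log k$ for both of Rohn's problems (Corollaries 1 and 2). Theorem 2 matches this bound on flat instances up to logarithmic factors (Corollary 5). For the Euclidean norm, the exponent $1/4$ is attainable on all instances (Corollary 6), so the lower bound cannot be inherited from that norm.

The earlier lower bounds known to us for problems of this type grow more slowly than any power of the dimension. They are due to Bellare and Rogaway [1] for quadratic programming, Brieden [4] for norm maximization over polytopes, and Bhaskara and Vijayaraghavan [2] for matrix norms. These results use NP-type hypotheses, and we do not claim NP-hardness of our factor. For recent work on the related Euclidean problem over sections of the 1-norm ball, see Bhattiprolu [3].

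On the algorithmic side, Khot and Naor [9] attain the factor $O(\sqrt{k/\log k})$. This is optimal for general convex bodies given by an oracle [5], [9]. Theorem 2 makes use of the explicit inequalities.

## 2 Interpolation systems

Let $h\ge2$ and $T\ge2$ be integers, let $p\ge T^{3h+1}$ be a prime, and let $V=Z_p^q$, with the usual product $s\cdot a\in Z_p$. Consider a graph without loops on the vertex set $V$. Let $E$ be the set of its ordered pairs of adjacent vertices.

For $w=(w_1,\dots,w_h)$ in $V^h$ or in $Z_p^h$, put

$$w(t)=\sum_{i=1}^h t^{i-1}w_i\qquad(t=1,\dots,T).$$

Since Vandermonde matrices are nonsingular, prescribing $w(t)$ at $h$ different points $t$ determines exactly one $w$. For $s\in V$ and $w\in V^h$, put $s\cdot w=(s\cdot w_1,\dots,s\cdot w_h)$. Then $(s\cdot w)(t)=s\cdot w(t)$.

Nonnegative vectors indexed by a finite set will be treated as measures on that set.

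**Definition** The *interpolation system* of the graph has the nonnegative unknowns

- $\mu_t\in R^V$ for $t=1,\dots,T$,
- $\nu_s\in R^{Z_p^h}$ for $s\in V$,
- $\pi_{ij}\in R^E$ for $1\le i<j\le h$.

It consists of the linear equations

$$\nu_s\{u;\ u(t)=\alpha\}=\mu_t\{a;\ s\cdot a=\alpha\},\tag{1}$$

$$\nu_s\{u;\ u_i=\alpha,\ u_j=\beta\}=\pi_{ij}\{(a,a');\ s\cdot a=\alpha,\ s\cdot a'=\beta\}\tag{2}$$

for all $s$, $t$, $i<j$ and $\alpha,\beta\in Z_p$.

Summing over $\alpha$ and $\beta$ shows that all the measures in a solution have the same total mass. We call it the *mass* of the solution.

**Note** Unknowns representing consistent local distributions appear in [1]. Linear encodings of cliques were used by Lin [10]. Reed–Solomon codes were used to create gaps in parameterized problems by Karthik and Livni-Navon [7]. The point of the present combination is the next proposition, whose bound does not depend on $T$.

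**Proposition 1** *Suppose that the graph has no clique of size $h$. Then each solution of mass 1 satisfies*

$$\sum_{t=1}^T\mu_t(L_t)\le h$$

*for all sets $L_1,\dots,L_T\subseteq V$ with at most $T^2$ elements each.*

*Proof.* Let $\mathbf E$ denote the average over $s\in V$.

1) Fix $w\in V^h$. Since there is no clique, $(w_i,w_j)\notin E$ for some $i<j$. By (2),

$$\nu_s(s\cdot w)\le\pi_{ij}\{(a,a');\ s\cdot(a-w_i)=0,\ s\cdot(a'-w_j)=0\}.$$

For each $(a,a')\in E$, one of the vectors $a-w_i$, $a'-w_j$ is nonzero. Hence this pair is counted on the right for at most a fraction $1/p$ of all $s$. It follows that

$$\mathbf E\,\nu_s(s\cdot w)\le\frac1p.\tag{3}$$

2) Let $W$ be the set of those $w\in V^h$ for which $w(t)\in L_t$ holds for at least $h$ values of $t$. By uniqueness of interpolation,

$$\operatorname{Card}(W)\le\binom Th T^{2h}\le T^{3h}.$$

For $s\in V$ and $u\in Z_p^h$, let $\gamma_s(u)$ be the number of those $t$ for which $u(t)=s\cdot a$ with some $a\in L_t$.

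Suppose that $\gamma_s(u)\ge h$. Choose $h$ such points $t$, with corresponding elements $a_t\in L_t$. Let $w\in V^h$ satisfy $w(t)=a_t$ at these points. Then $w\in W$. Moreover, $u(t)=(s\cdot w)(t)$ at $h$ points, so $u=s\cdot w$. Consequently $\gamma_s(u)\le h-1$ unless $u=s\cdot w$ for some $w\in W$.

3) By (1) and part 2), for each $s$ we have

$$\sum_t\mu_t(L_t)\le\sum_u\nu_s(u)\gamma_s(u)\le h-1+T\sum_{w\in W}\nu_s(s\cdot w).$$

The set $W$ does not depend on $s$. Averaging over $s$ and using (3) gives the bound $h-1+T^{3h+1}/p\le h$. □

We also need a matrix which maps every well spread probability vector to a short vector. The proof is the standard random coding argument.

**Proposition 2** *Let $C$ be a $B\times M$ matrix of independent, uniformly random signs. With probability at least $1-2^{-B}$, we have*

$$\|C\mu\|_1\le\sqrt{2B\ln(4M)}$$

*for all $\mu$ satisfying $0\le\mu\le\frac1Be$ and $e^T\mu\le1$.*

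*Proof.* Put $\lambda=\sqrt{2B\ln(4M)}$. We must bound $z^TC\mu$ by $\lambda$ for each $z\in\{-1,1\}^B$. This linear function of $\mu$ attains its maximum at a vector $\frac1Be_S$, where $e_S$ is the indicator of a set $S$ with at most $B$ elements.

There are at most $(2M)^B$ pairs $(z,S)$ with $S\ne\emptyset$. For each of them, $z^TCe_S$ is a sum of at most $B^2$ independent signs. By Hoeffding's inequality, it exceeds $B\lambda$ with probability at most $\exp(-\lambda^2/2)=(4M)^{-B}$. Summing over the pairs proves the claim. □

## 3 The result

Put $M=\operatorname{Card}(V)$ and $k=T^3$. Let $C$ be a $T^2\times M$ sign matrix with columns indexed by $V$. Let $D$ be an integer satisfying

$$T^2\left(h+\sqrt{2\ln(4M)}\right)\le D\le k,\tag{4}$$

and let $y^0\in\{0,1\}^k$ have exactly $D$ ones. We extend the interpolation system by unknowns $y\in R^k$ and $\theta\ge0$, subject to

$$\theta+\mu_1(V)\le1,\qquad y=\begin{pmatrix}C\mu_1\\ \vdots\\ C\mu_T\end{pmatrix}+\theta y^0.\tag{5}$$

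List the unknowns so that $Jx=y$, and write each equation as two inequalities. This gives an instance $Ax\le b$ with data in $\{-1,0,1\}$ and $b\ge0$. All its solutions satisfy $-e\le x\le e$.

**Proposition 3** *If the graph has a clique of size $h$, then $F=k$. If it has none, and $C$ has the property of Proposition 2 with $B=T^2$, then $F=D$. In both cases the instance is flat.*

*Proof.* Let $w=(w_1,\dots,w_h)$ be a clique. Take for $\mu_t$, $\nu_s$ and $\pi_{ij}$ the unit masses at $w(t)$, $s\cdot w$ and $(w_i,w_j)$, respectively, and put $\theta=0$. Then (1) and (2) hold, and (5) gives $y\in\{-1,1\}^k$. Hence $F=k$ and the instance is flat.

Suppose now that there is no clique, and consider a solution of (1), (2) of mass 1. The sets

$$L_t=\{a;\ \mu_t(a)>T^{-2}\}$$

have at most $T^2$ elements each. Split $\mu_t$ into its restrictions to $L_t$ and to the complement of $L_t$. Each column of $C$ has 1-norm $T^2$, and Proposition 2 applies to the second restriction. Therefore

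$$\|C\mu_t\|_1\le T^2\mu_t(L_t)+T\sqrt{2\ln(4M)}.$$

Summing over $t$ and using Proposition 1 and (4), we obtain $\sum_t\|C\mu_t\|_1\le D$.

The equations (1), (2) are homogeneous. Hence each solution of the extended system satisfies

$$\|y\|_1\le\mu_1(V)D+\theta D\le D.$$

Equality holds for $\theta=1$, $y=y^0$ and zero measures. So $F=D$ and the instance is flat. □

In the following lower bounds, algorithms may be randomized with bounded error. They need to work only for sufficiently large $k$ (in Corollary 4, for sufficiently large $n$).

**Theorem 1** *Under (H), no polynomial-time algorithm solves this problem:*

**Instance.** *A flat instance with data in $\{-1,0,1\}$, $b\ge0$ and $\log m\le\log^2k$, whose solutions satisfy $-e\le x\le e$, and for which*

$$F=k\qquad\text{or}\qquad F=\tfrac13k^{2/3}\log k.$$

**Question.** *Is $F=k$?*

*Proof.* Let a graph and a number $h\ge2$ be given.

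1) *Parameters.* Adding isolated vertices, we may assume that the graph has $N=2^\ell$ vertices, $\ell\ge3$. Let $r$ be the least integer with $\ell^r\ge N^4$, that is, $r=\lceil4\ell/\log\ell\rceil$. The inequalities

$$h\bigl(1+(3h+1)r\bigr)\le\ell,\qquad h+\sqrt{2\ln(4N^2)}\le r\tag{6}$$

hold for all $\ell\ge\ell_0(h)$, where $\ell_0$ is a computable function. By further padding we may assume that they hold, and that $r$ exceeds any prescribed constant.

Put $T=2^r$ and choose a prime $p$ with $T^{3h+1}\le p\le2T^{3h+1}$. By (6), $p^h\le N$, so $p$ can be found by trial division. It also follows that each of the numbers $k=T^3$, $Tp$, $p^2$ and $h^2$ is at most $N$.

Let $q$ be the least integer with $p^q\ge N$. Then $N\le M=p^q\le N^2$. Identify the vertices with distinct elements of $V=Z_p^q$, and regard the other elements as isolated vertices. Finally, put

$$D=rT^2=\tfrac13k^{2/3}\log k.$$

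Condition (4) follows from (6) and from $r<2^r$.

2) *Size.* Choose $C$ at random and form the instance of Proposition 3. Its number of unknowns satisfies

$$N\le n=k+1+TM+Mp^h+\binom h2\operatorname{Card}(E)\le4N^3.\tag{7}$$

There are $MTp\le N^3$ equations (1), $M\binom h2p^2\le N^4/2$ equations (2), and $k$ equations in (5). Hence $m\le N^5$, and the instance can be written down in time polynomial in $N$, with an exponent independent of $h$. Since (6) implies $r^2\ge2\ell$, we also have

$$\log m\le5\ell\le9r^2=\log^2k.$$

3) *Conclusion.* By Propositions 2 and 3, with probability at least $1-2^{-T^2}\ge\frac{15}{16}$ the instance has all the stated properties, and $F=k$ exactly when the graph has a clique of size $h$.

Suppose that a polynomial-time algorithm answers the question. By repetition, its error probability can be made at most $\frac1{16}$. It then decides the clique problem with error probability at most $\frac18$. For a graph with $N'$ vertices before padding, the running time is polynomial in $\max\{N',2^{\ell_0(h)}\}$. This contradicts (H). □

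## 4 Corollaries

The two values in Theorem 1 have the ratio $3k^{1/3}/\log k$. An approximation of either $F$ or $1/F$ within the factor $k^{1/3}/\log k$ therefore tells them apart.

**Corollary 1** *Under (H), no polynomial-time algorithm approximates*

$$\max\{c^T|x|;\ Ax\le b\}$$

*within the factor $k^{1/3}/\log k$, where $c\in\{0,1\}^n$ has $k$ ones and the feasible set is nonempty and bounded.*

*Proof.* Take $c=J^Te$ in Theorem 1. □

For a linear program with inexact right-hand side, write

$$f(d)=\inf\{c^Tv;\ Gv=d,\ v\ge0\},\qquad \overline f=\sup\{f(d);\ \underline d\le d\le\overline d\}.$$

**Corollary 2** *Let $k$ be the number of indices $i$ with $\underline d_i<\overline d_i$. Under (H), no polynomial-time algorithm approximates $\overline f$ within the factor $k^{1/3}/\log k$. This holds even if all data belong to $\{-1,0,1\}$ and $0\le f(d)<\infty$ for every $d$.*

*Proof.* For an instance of Theorem 1, put $G=A^T$, $c=b$ and $\overline d=-\underline d=J^Te$. By duality,

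$$f(d)=\max\{d^Tx;\ Ax\le b\}.$$

This value is finite and nonnegative, since the feasible set is bounded and contains 0. Maximizing over $d$ gives $\overline f=F$. □

The next corollary concerns solvability under uncertain data; compare [12, Appendix 4].

**Corollary 3** *Under (H), neither of the following numbers can be approximated in polynomial time within the factor $k^{1/3}/\log k$, even when it is positive and finite:*

*(i) the largest $\delta$ such that a given system of linear equations retains a nonnegative solution whenever $k$ specified right-hand sides change by at most $\delta$ each;*

*(ii) the least $\delta$ such that a given system of linear inequalities can be made solvable by changing $k$ specified coefficients of one row by at most $\delta$ each.*

*Proof.* Take an instance of Theorem 1, and let $d$ range over $|d|\le\delta J^Te$. By duality, the system

$$A^Tv=d,\qquad b^Tv+v_0=1,\qquad v\ge0,\quad v_0\ge0$$

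is solvable for all such $d$ exactly when $\delta F\le1$. The system

$$Ax\le b,\qquad d^Tx\le-1$$

is solvable for some such $d$ exactly when $\delta F\ge1$. So both numbers equal $1/F$. □

In our instances $k$ is much smaller than $n$. In terms of the total number of unknowns we obtain the following bound.

**Corollary 4** *Under (H), no polynomial-time algorithm approximates $\max\{\|x\|_1;\ Ax\le b\}$ within the factor $n^{1/\log\log n}$, even for nonempty bounded feasible sets.*

*Proof.* In the instance built in the proof of Theorem 1, substitute $x_i=nx_i'$ for $i>k$. The maximum of the 1-norm of all the new unknowns lies between $F$ and $F+1$. Thus the two cases differ by a factor of at least $k/(D+1)\ge T/(2r)$. By (7) and the choice of $r$,

$$n^{1/\log\log n}\le(4N^3)^{1/\log\ell}\le4T^{3/4}.$$

This is less than $T/(2r)$ for large $r$. □

## 5 Sharpness of the exponent

The algorithms of this section are deterministic and do not use (H). For an instance, put

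$$F_2=\max\{\|Jx\|_2;\ Ax\le b\}.$$

Finiteness of $F$ implies $m\ge2$. It also implies $\ker A\subseteq\ker J$, so that $m\ge k$.

Let $Q$ be the optimal value of the following linear program in a vector $x$ and a symmetric matrix $X$:

$$\text{maximize }\ \operatorname{tr}(JXJ^T)$$

subject to the entrywise inequalities

$$Ax\le b,\qquad bb^T-Axb^T-bx^TA^T+AXA^T\ge0.\tag{8}$$

This is the standard linearization of pairwise products of constraints (Sherali and Tuncbilek [13]). Its value is computable in polynomial time [8]. We analyze it by scaling a random sign direction until it becomes feasible. Nemirovski, Roos and Terlaky [11] used this device for a semidefinite relaxation.

**Proposition 4** *Each instance satisfies*

$$F_2^2\le Q\le4\sqrt{\ln(2m)}\;F\,F_2.$$

*Proof.* The first inequality follows by taking $X=xx^T$. For the second, let $(x,X)$ satisfy (8). Put

$$S=X-xx^T,\qquad \sigma=b-Ax\ge0,$$

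and denote the rows of $A$ by $a_j^T$. Then (8) gives $\sigma\sigma^T+ASA^T\ge0$. The $j$th column of this inequality reads

$$-ASa_j\le\sigma_j\sigma.\tag{9}$$

1) We claim that

$$JSa_j=\sigma_jv_j\quad\text{for some }v_j\in R^k\text{ with }\|v_j\|_2\le2F_2.\tag{10}$$

If $\sigma_j>0$, then (9) shows that $x'=x-Sa_j/\sigma_j$ satisfies $Ax'\le b$. In this case take $v_j=Jx-Jx'$. If $\sigma_j=0$, then (9) shows that $x-\lambda Sa_j$ is feasible for every $\lambda\ge0$. Since $F$ is finite, $JSa_j=0$, and we take $v_j=0$.

2) For $z\in\{-1,1\}^k$, put $\lambda(z)=\max_j|v_j^Tz|$. If $\lambda>\lambda(z)$, then (10) and the symmetry of $S$ give

$$|a_j^TSJ^Tz|=\sigma_j|v_j^Tz|\le\lambda\sigma_j\qquad(j=1,\dots,m).$$

Hence both points $x^\pm=x\pm SJ^Tz/\lambda$ are feasible, and

$$\frac2\lambda\,z^TJSJ^Tz=z^TJx^+-z^TJx^-\le2F.$$

Letting $\lambda$ decrease to $\lambda(z)$, we get $z^TJSJ^Tz\le F\lambda(z)$. If $\mathbf E$ denotes the average over $z$, it follows that

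$$\operatorname{tr}(JSJ^T)\le F\,\mathbf E\lambda(z).$$

3) For $\eta>0$, the inequality $\cosh\xi\le\exp(\xi^2/2)$ and (10) yield

$$\exp(\eta\,\mathbf E\lambda(z))\le\sum_j\mathbf E\left(\exp(\eta v_j^Tz)+\exp(-\eta v_j^Tz)\right)\le2m\exp(2\eta^2F_2^2).$$

Taking logarithms and optimizing over $\eta$ gives $\mathbf E\lambda(z)\le2F_2\sqrt{2\ln(2m)}$. Since $\|Jx\|_2^2\le FF_2$ and $m\ge2$, we conclude that

$$\operatorname{tr}(JXJ^T)\le\left(1+2\sqrt{2\ln(2m)}\right)FF_2\le4\sqrt{\ln(2m)}\,FF_2.\qquad\square$$

For a nonzero $y\in R^k$, put

$$\kappa(y)=\frac{\|y\|_1\|y\|_\infty}{\|y\|_2^2}.$$

We always have $1\le\kappa(y)\le\sqrt k$. If the nonzero entries of $y$ have equal moduli, then $\kappa(y)=1$.

**Theorem 2** *There is a polynomial-time algorithm which, for each instance, computes a rational number $\varphi$ with $0\le\varphi\le F$ such that*

$$F\le4\bigl(\kappa(Jx)\,k\ln(6m)\bigr)^{1/3}\varphi$$

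*for every optimal solution $x$ with $Jx\ne0$. In particular, on flat instances it approximates $F$ within the factor $4(k\ln(6m))^{1/3}$.*

*Proof.* Compute $\tau_0=\max\{\|Jx\|_\infty;\ Ax\le b\}$ by solving $2k$ linear programs. If $\tau_0=0$, return 0. Otherwise, for each

$$\tau=2^{-i}\tau_0,\qquad i=0,\dots,\lfloor\log k\rfloor,$$

consider the system

$$Ax\le b,\qquad-\tau e\le Jx\le\tau e.\tag{11}$$

It has at most $3m$ inequalities. If it is solvable, compute the corresponding value $Q_\tau$ of the linear program (8), and define

$$\varphi_\tau=\left(\frac{Q_\tau^2}{16\,\tau\ln(6m)}\right)^{1/3}.$$

Every solution of (11) satisfies $\|Jx\|_1\le F$ and $\|Jx\|_2^2\le\tau F$. By Proposition 4,

$$0\le Q_\tau\le4\sqrt{\ln(6m)}\,F\sqrt{\tau F},$$

so $\varphi_\tau\le F$.

Now let $x$ be optimal and put $y=Jx$. From $\|y\|_\infty\le\tau_0\le F\le k\|y\|_\infty$ we see that one of the listed values $\tau$ satisfies $\|y\|_\infty\le\tau<2\|y\|_\infty$. For this value $x$ solves (11), so $Q_\tau\ge\|y\|_2^2$. Using $\|y\|_2^2\ge F^2/k$, we obtain

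$$\varphi_\tau^3\ge\frac{\|y\|_2^4}{32\|y\|_\infty\ln(6m)}=\frac{F\|y\|_2^2}{32\,\kappa(y)\ln(6m)}\ge\frac{F^3}{32\,\kappa(y)\,k\ln(6m)}.$$

Return a rational number between $\frac45\max_\tau\varphi_\tau$ and $\max_\tau\varphi_\tau$. Since $\frac54\cdot32^{1/3}<4$, it has the required properties. □

Theorems 1 and 2 together determine the exponent for flat instances.

**Corollary 5** *Consider flat instances with $\log m\le\log^2k$ and $k$ sufficiently large. The factor $k^{1/3}\log k$ is attainable in polynomial time. Under (H), the factor $k^{1/3}/\log k$ is not.*

*Proof.* For these instances, $4(\ln(6m))^{1/3}\le4(3+\log^2k)^{1/3}\le\log k$. Apply Theorems 2 and 1. □

Rohn [12, Corollary 10] gave a decision problem which is hard for the 1-norm and easy for the Euclidean norm. Proposition 4 shows that, under (H), the two norms also differ in their exponents of approximability.

**Corollary 6** *For all instances, $F_2$ can be approximated in polynomial time within the factor $3(k\ln(2m))^{1/4}$.*

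*Proof.* Since $F\le\sqrt kF_2$, Proposition 4 gives

$$F_2\le\sqrt Q\le2(k\ln(2m))^{1/4}F_2.$$

Return a rational number between $\frac23\psi$ and $\psi$, where $\psi=\frac12\sqrt Q\,(k\ln(2m))^{-1/4}$. □

**Note** We have not determined the exponent for arbitrary instances. Under (H) it is at least $1/3$ by Theorem 1, and it is at most $1/2$ by [9]. By Theorem 2, a lower bound with a larger exponent and with $\log m=k^{o(1)}$ would need instances in which $\kappa(Jx)$ is at least a fixed positive power of $k$ at every optimal solution.
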